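# One Secure Sum Is Nearly Optimal for Linear Queries under Threshold Personalized Multi-party Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—In threshold personalized multi-party differential privacy (TPMDP), each of $n$ parties has its own budget $(\epsilon_j,\delta_j)$, which must hold against any $t$ colluding semi-honest parties. Liu et al. found the best allocation of isotropic Gaussian noise in this model. We ask how much an arbitrary interactive protocol can gain over noise that the parties sample independently. We consider $d$-dimensional linear queries in which every party has its own sensitivity body. Privacy is information-theoretic, the parties' datasets may be arbitrarily large, and the budgets satisfy $\epsilon_j\le1$ and $0\le\delta_j\le\epsilon_j^2/1000$. We prove that one secure sum of independently perturbed inputs is within a factor $O(\log 2d)$ of the best protocol. This holds for the expected error in any norm and for the mean squared error. The factor does not depend on $n$, $t$, the budgets or the sensitivity bodies. Each party adds a share of a common noise and a personal supplement, both Gaussian with added discrete jumps. The proof gives no efficient way to find the jumps. When all $\delta_j>0$, we also show that a purely Gaussian mechanism, given by a semidefinite program, has mean squared error within $O(\log(1/\min_j\delta_j))$ of the optimum.

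**Index Terms**—Differential privacy, secure multi-party computation, personalized privacy, instance optimality.

## I. Introduction

Organizations that compute joint statistics differ in how much protection they need. They also differ in what their data can change. A bank and a retailer may affect different coordinates of a result, or overlapping combinations of them. Neither knows in advance which other participants will collude.

Liu et al. [1] introduced TPMDP to model personal budgets under a collusion threshold. In their mechanism each party samples isotropic Gaussian noise, and a secure computation adds all the noises to the answer. They minimize the total variance by solving a linear program (LP) in closed form. When all parties receive the output, the solution has two levels: everyone adds the same base noise, and the most demanding parties add a supplement.

That solution is optimal within one family of mechanisms. A general protocol may interact for many rounds, sample correlated noise that no party knows, or use the data nonlinearly. With an honest majority it can emulate a trusted curator. This leaves open how much utility is lost by adding independent noise at all.

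We show that for linear queries the loss is at most logarithmic in the dimension. Theorem 1 states that a two-level additive mechanism is within $O(\log 2d)$ of every information-theoretic protocol. It covers every threshold, every set of receivers, every error norm and arbitrary sensitivity bodies. Some parties may ask for pure privacy while others accept $\delta_j>0$. We assume $\epsilon_j\le1$ and $\delta_j\le\epsilon_j^2/1000$, and we measure worst-case error over arbitrarily large datasets. Theorem 1 is an existence result. Theorem 2 gives a computable Gaussian counterpart, in which a semidefinite program (SDP) replaces the LP of [1].

The usual lower bound against a dishonest majority splits the parties into disjoint groups, each of which must supply its own noise. Three obstacles prevent this argument from matching a mechanism.

1. Different partitions demand noise of different shapes, and in a general norm these demands cannot be averaged. We use a fixed point of the Bayesian estimation error to find one Gaussian that dominates all partitions at once.
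2. The lower bound assigns noise to groups, whereas a mechanism must assign it to parties. We pass from groups to parties by a matrix median, and show that the medians have a two-level cover at constant cost.
3. Gaussian noise loses a factor $\sqrt{\log(1/\delta)}$, which rare jumps can remove. If every party simply adds its own jumps, the bound acquires a dependence on $n$. We show that jumps learned from random groups of parties serve almost everyone.

## II. Preliminaries

### A. Gaussian Vectors

The letters $c,C$ denote positive absolute constants whose values may change. Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\preceq$ is the semidefinite order, and
$$\Lambda=\sqrt{\log 2d}.$$
We write $g,g'$ for independent standard Gaussian vectors and $G_Q$ for an independent $\mathcal N(0,Q)$ vector. For $Q\succ0$ and a bounded set $T\subset\mathbb R^d$, let
$$|v|_Q=|Q^{-1/2}v|,\qquad w_Q(T)=\mathbb E\sup_{v\in T}|\langle g,Q^{-1/2}v\rangle|.$$
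We use the following standard facts.

**(F1)** If $Q\preceq Q'$, then $\mathbb E\|G_Q\|\le\mathbb E\|G_{Q'}\|$ for every seminorm. Hence $w_{Q'}\le w_Q$, and $\|v\|\le\sqrt{\pi/2}\,|v|_Q\,\mathbb E\|G_Q\|$.

**(F2)** (Sudakov; see [10].) If $T$ contains $N$ points at pairwise $Q$-distance greater than $\rho$, then $w_Q(T)\ge c\rho\sqrt{\log N}$.

**(F3)** (Talagrand [10].) There are sets $T_s\subset T$ with $|T_s|\le2^{2^s}$ such that $\sum_{s\ge0}2^{s/2}\operatorname{dist}(v,T_s)\le Cw_I(T)$ for all $v\in T$.

**(F4)** (Maurey–Pisier [11].) A Lipschitz $C^1$ map $V$ into a finite-dimensional seminormed space satisfies $\mathbb E\|V(g)-\mathbb EV(g)\|\le\frac\pi2\mathbb E\|\sum_i g_i'\,\partial_iV(g)\|$.

**(F5)** (See [12].) Symmetric $d\times d$ matrices satisfy $\mathbb E\|\sum_ig_iM_i\|_{\rm op}\le\sqrt2\,\Lambda\,\|\sum_iM_i^2\|_{\rm op}^{1/2}$.

**(F6)** (Cramér–Rao; Brascamp–Lieb [13].) If $Y$ has a smooth density $e^{-V}$ with $V$ strongly convex, then $(\mathbb E\nabla^2V(Y))^{-1}\preceq\operatorname{Cov}Y\preceq\mathbb E[(\nabla^2V(Y))^{-1}]$.

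### B. Privacy of Additive Noise

A random vector $X$ *hides* $v$ with parameters $(\epsilon,\delta)$ if
$$\Pr[X\pm v\in\Omega]\le e^\epsilon\Pr[X\in\Omega]+\delta$$
for both signs and all Borel sets $\Omega$. Adding independent noise preserves this property. If $X$ also hides $v'$ with parameters $(\epsilon',0)$, then it hides $v+v'$ with parameters $(\epsilon+\epsilon',\delta)$. The vector $G_Q$ hides $v$ whenever $|v|_Q\sqrt{2\log(1.25/\delta)}<\epsilon<1$ [3, Theorem A.1].

## III. Problem Formulation

### A. Queries and Threat Model

Fix $1\le t\le n-1$ and let $h=n-t$. Party $j$ holds a vector $x_j$ in a finite-dimensional space with norm $\|\cdot\|_j$. The query is
$$F(\boldsymbol x)=\sum_{j=1}^nW_jx_j\in\mathbb R^d,$$
where the $W_j$ are arbitrary linear maps. Two inputs are *$j$-neighboring* if they agree outside party $j$ and $\|x_j-x_j'\|_j\le1$. For example, $x_j$ may be a real-valued histogram with the $\ell_1$ norm. The *scaled sensitivity body* of party $j$ is
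$$K_j=\frac1{2\epsilon_j}\{W_ju:\|u\|_j\le1\}.$$

The parties are semi-honest and have independent coins. They communicate over pairwise private channels for any finite number of rounds, and messages may be real-valued. Each receiver $r$ in a nonempty set $U^+$ outputs an estimate $y_r$. The *view* of a coalition consists of its inputs, coins and messages.

### B. Privacy and Optimal Utility

**Definition 1 (TPMDP).** A protocol satisfies TPMDP if, for every coalition $A$ with $|A|\le t$ and every $j\notin A$, the view of $A$ is $(\epsilon_j,\delta_j)$-differentially private for $j$-neighboring inputs.

**Assumption 1.** For all $j$, we have $0<\epsilon_j\le1$ and $0\le\delta_j\le\epsilon_j^2/1000$.

This assumption is in force throughout.

**Definition 2 (Optimal loss).** Let the loss $L$ be a norm on $\mathbb R^d$, or let $L=|\cdot|^2$. Define
$$\mathrm{OPT}_L=\sup_{R>0}\ \inf_\Pi\ \sup_{\boldsymbol x}\ \max_{r\in U^+}\ \mathbb E\,L(y_r-F(\boldsymbol x)).$$
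Here $\boldsymbol x$ ranges over inputs with all $\|x_j\|_j\le R$, and $\Pi$ ranges over TPMDP protocols on those inputs.

**Comparison with existing definitions:** Definition 1 is the statistical version of the notion in [1], imposed on the view itself as in [2]. In [1], a neighboring input replaces a party's whole input. We protect a bounded change to an arbitrarily large input, as in the geometric theory of central privacy [5], [7]. Our privacy analysis uses only the possible changes of $F$, so it applies under either convention. Our optimality claims concern Definition 2.

## IV. Two-Level Additive Mechanism

### A. Algorithmic Description

A *jump vector* is a finite or countable sum $J=\sum_i\xi_iu_i$ with $\mathbb E|J|^2<\infty$. The $u_i$ are fixed vectors, and the $\xi_i$ are independent discrete Laplace variables: $\Pr[\xi_i=z]\propto b_i^{|z|}$ on $\mathbb Z$.

A discrete Laplace variable is a sum of $h$ i.i.d. differences of negative binomial variables [20]. Hence $J$ has the law of a sum of $h$ i.i.d. symmetric *shares*, each with covariance $\operatorname{Cov}(J)/h$.

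A *two-level noise* has the form
$$X_i=G_{P_0/h+P_i}+J_0^{(i)}+J_i,\qquad i\in[n].\tag{1}$$
Here $P_0,P_i\succeq0$, the $J_0^{(i)}$ are $n$ copies of a share of one jump vector $J_0$, and the $J_i$ are jump vectors. All terms are independent.

> **Algorithm 1: One secure sum, with modulus $M$**
>
> 1. Party $i$ samples $X_i$.
> 2. It splits $W_ix_i+X_i$ into $n$ uniformly random additive shares in $(\mathbb R/M\mathbb Z)^d$ and gives one to each party.
> 3. Each party sends the sum of the shares it holds to the receivers.
> 4. Each receiver outputs the representative of the total in $[-M/2,M/2)^d$.

### B. Privacy Analysis and Main Results

Call every party *protected*, except for the receiver when $|U^+|=1$. A noise is *valid for $j$* if, for every $h$-set $H\ni j$, the sum $\sum_{i\in H}X_i$ hides every vector of $2\epsilon_jK_j$ with parameters $(\epsilon_j,\delta_j)$. It is *valid* if it is valid for every protected party.

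**Lemma 1.** With a valid two-level noise, Algorithm 1 satisfies TPMDP. As $M\to\infty$, its expected loss tends to $\mathbb EL(\sum_iX_i)$, uniformly on bounded sets of inputs.

The proof is in Appendix A. Let $\mathrm{ADD}_L$ be the infimum of $\mathbb EL(\sum_iX_i)$ over valid two-level noises.

**Theorem 1.** Under Assumption 1, if $L$ is any norm or $L=|\cdot|^2$, then
$$\mathrm{OPT}_L\le\mathrm{ADD}_L\le C\log(2d)\,\mathrm{OPT}_L.$$

Without jumps, the noise can be chosen by an SDP. Suppose that all $\delta_j>0$. Let $\sigma_j$ be the smallest standard deviation of an $(\epsilon_j,\delta_j)$-private Gaussian mechanism with sensitivity one [4]. Consider
$$\begin{aligned}\min_{P_0,\dots,P_n\succeq0}\quad&\frac nh\operatorname{tr}P_0+\sum_{j=1}^n\operatorname{tr}P_j\\ \text{s.t.}\quad&\sigma_j^2vv^{\mathsf T}\preceq P_0+P_j\quad\text{for all protected }j\text{ and }v\in2\epsilon_jK_j.\end{aligned}\tag{2}$$
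For histograms it suffices to impose the constraints on the columns of $W_j$, so the program has polynomial size. For $d=1$ and $U^+=[n]$ it has the same value as the LP of [1], whose optimal solution has this two-level form.

**Theorem 2.** Let Assumption 1 hold with all $\delta_j>0$. An optimal solution of (2) gives a valid noise without jumps. Its mean squared error is at most $C\log(1/\min_j\delta_j)\,\mathrm{OPT}_{|\cdot|^2}$.

### C. From Protocols to Covariances

Fix a receiver $r$ and put $k=(n-1)/h\ge1$. A *group* is an $h$-subset $H$ of $[n]\setminus\{r\}$. Expectations over groups are uniform, and $\mathbb E_j$ denotes expectation conditional on $j\in H$.

Consider a finite family $T$ of vectors in which each $v$ has an *owner* $j(v)$ with $v\in K_{j(v)}$. We call $T$ *light* if $\sum_{v\in T}\delta_{j(v)}^{1/4}\le2$.

**Definition 3 (Covariance system).** A covariance system consists of a matrix $B\succ0$ and a matrix $Q_H\succ0$ for each group, such that:

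- **(S1)** $\mathbb EQ_H\preceq2B/k$;
- **(S2)** $|v|_{Q_H}\le1$ for all $j\in H$ and $v\in K_j$;
- **(S3)** $w_{Q_H}(T)\le\Lambda$ for every light family $T$ whose owners lie in $H$.

To extract a system from a protocol on inputs of radius $R$, draw the $x_j$ independently with densities proportional to $\exp(-\epsilon_j\|x\|_j/2)$. Run the protocol on their radial projections onto the balls of radius $R$. Let $e=F(\boldsymbol x)-y_r$, where $F$ is evaluated on the unprojected inputs.

**Theorem 3.** For every TPMDP protocol and every $\zeta>0$, there is a covariance system such that, for every norm,
$$\mathbb E\|G_B\|\le C\Lambda\big(\mathbb E\|e\|+\sqrt{n\zeta}\,\mathbb E\|g\|\big),\qquad\operatorname{tr}B\le C\big(\mathbb E|e|^2+nd\zeta\big).$$

The proof is in Appendix B.

### D. From Covariances to Noise

Fix a covariance system. The first lemma replaces the matrices of groups by matrices of individual parties. It is the matrix counterpart of the two-level solution in [1].

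**Lemma 2.** There are matrices $Q_j\succ0$ and $P_0,P_j\succeq0$, for $j\ne r$, such that
$$Q_j\preceq P_0+P_j,\qquad kP_0+\sum_{j\ne r}P_j\preceq64B.$$
Moreover, $|v|_{Q_j}\le2$ for all $v\in K_j$, and $w_{Q_j}(T)\le2\Lambda$ for every light family owned by $j$.

The next lemma finds one set of small width that approximates most sensitivity bodies. For $\ell=0,1,\dots$, let $N_\ell=(2d)^{2^\ell}$. Call a party $j\ne r$ *$\ell$-eligible* if $\delta_j\le N_\ell^{-8}$.

**Lemma 3.** Choose coordinates in which $B=kI$. There are a finite set $T\ni0$ and sets of outliers $O_\ell\subset[n]\setminus\{r\}$ with the following properties.

1. $w_I(T)\le9\Lambda$, and $|u|\le9$ for all $u\in T$.
2. $|O_\ell|\le kN_\ell^8$, and $O_\ell=[n]\setminus\{r\}$ for all large $\ell$.
3. If $j\notin O_\ell$ is $\ell$-eligible, then every point of $K_j$ is within distance $C2^{-\ell/2}$ of $T$.

The last lemma shows that jumps of small variance give pure privacy on a set of small width.

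**Lemma 4.** Let $Q\succ0$ and $0<a\le1/2$, and let $|v|_Q\le\rho$ for all $v$ in a set $T$. There is a jump vector $J$ with $\operatorname{Cov}J\preceq CaQ$ such that the density $p$ of $G_Q+J$ satisfies
$$|\langle\nabla\log p(x),v\rangle|\le C\big(w_Q(T)+\rho\sqrt{\log(1/a)}\big)\quad\text{for all }x\in\mathbb R^d,\ v\in T.$$

**Theorem 4.** Every covariance system yields a two-level noise that is valid for all $j\ne r$ and satisfies, for every norm,
$$\mathbb E\Big\|\sum_iX_i\Big\|\le C\Lambda\,\mathbb E\|G_B\|,\qquad\mathbb E\Big|\sum_iX_i\Big|^2\le C\Lambda^2\operatorname{tr}B.$$

Appendix C proves these four statements, and Appendix D deduces Theorems 1 and 2.

**Comparison with existing works:** The optimality result of [1] compares isotropic Gaussian allocations with one another. Theorems 1 and 2 compare with all information-theoretic protocols. To our knowledge, earlier guarantees of this kind for general workloads do not treat arbitrary collusion thresholds with party-specific bodies and budgets.

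For a single curator, the known factors for mean squared error include $O(\log^2d)$ under pure privacy [5], [6]. Under approximate privacy they include $O(\log^2d\,\log(1/\delta))$ [7], improved to $O(\log(1/\delta))$ for large datasets [8]. Theorem 2 obtains the last factor for every threshold. Theorem 1 has no dependence on $\delta$ and covers every norm, although it does not give an efficient algorithm.

## V. Related Work

**Multi-party lower bounds.** Conditional independence given a transcript, and the merging of parties into groups, are standard tools [2], [15], [16]. Kairouz et al. [17] proved that randomized response is optimal when each party holds one bit and messages are broadcast. Ghazi et al. [18] gave LP upper bounds and packing lower bounds for scalar sums on trust graphs.

**Noise design.** Distributed noise generation goes back to Dwork et al. [19]. Divisible scalar noises are studied in [20]–[22]. Harrison and Manurangsi [22] combine scaled discrete Laplace variables with a smoothing noise when $\epsilon$ is large. Lemma 4 uses this idea along the links of a chaining decomposition. Nikolov and Tang [9] proved near-optimality of correlated Gaussian noise for unbiased central estimation in $\ell_p$, $p\ge2$.

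**Gaussian comparison.** Eldan and Lehec [23] compared norms of log-concave and Gaussian vectors. Sharp forms and applications appear in [24]–[26]. Lemma 6 is a comparison of this type, and we claim no priority for it. The posterior laws produced by a protocol need not be log-concave. Lemma 5 handles them by a probabilistic version of Lasry–Lions regularization [27].

## VI. Conclusions

For linear queries on large datasets, and for budgets satisfying Assumption 1, arbitrary information-theoretic protocols improve on one secure sum by at most a factor $O(\log2d)$. The two-level allocation of [1] remains nearly optimal once variances are replaced by matrices and jumps are added. We leave open whether the factor is tight and whether the jumps can be found efficiently. The results do not cover small datasets, malicious parties or protocols that are only computationally private.

## Appendix A: Proof of Lemma 1

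By the secrecy of additive sharing, the view of a coalition $A$ can be sampled exactly from its own inputs, its own noises and $\sum_{i\notin A}(W_ix_i+X_i)$. If $A$ contains no receiver, the last quantity is not needed. This proves privacy for a sole receiver. For a protected party $j\notin A$, the complement of $A$ contains an $h$-set containing $j$. Validity and post-processing then give privacy for $j$.

For large $M$, we have $\|F(\boldsymbol x)\|_\infty\le M/4$ on the bounded input set. The error equals $\sum_iX_i$ unless $\|\sum_iX_i\|_\infty\ge M/4$, and its $\ell_\infty$ norm is always at most $M$. The noise has a finite second moment, so the exceptional event has probability $o(M^{-2})$. ∎

## Appendix B: Proofs in Section IV-C

Let $Z$ be a random vector with finite second moment, and let $\tau$ be side information. Define
$$m(Q)=\mathbb E\operatorname{Cov}(Z\mid\tau,Z+G_Q).$$
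Additional conditioning decreases an expected conditional covariance. Hence $m$ is increasing in the semidefinite order, and $m(Q)\preceq\operatorname{Cov}Z$.

Put $Y=Z+G_I$, and let $p_\tau$ be its density given $\tau$. Its score is
$$S=-\nabla\log p_\tau(Y)=Y-\mathbb E[Z\mid\tau,Y]=\mathbb E[G_I\mid\tau,Y].$$
With $\Sigma(y)=\operatorname{Cov}(Z\mid\tau,Y=y)$, differentiation also gives
$$\nabla^2\log p_\tau(y)=\Sigma(y)-I\succeq-I.\tag{3}$$

### A. Two Analytic Lemmas

**Lemma 5.** There is a $C^1$ map $\Psi:\mathbb R^d\to\mathbb R^d$ with $\mathbb E\Psi(g)=0$ and symmetric Jacobian $0\preceq\nabla\Psi\preceq4I$, such that
$$m(I/2)\preceq\mathbb E\nabla\Psi(g)\preceq\tfrac43m(I).$$
For every seminorm,
$$\mathbb E\|\Psi(g)\|\le3\,\mathbb E\|Z-\mathbb E[Z\mid\tau]\|,\qquad\mathbb E\|g-\Psi(g)\|\le3\,\mathbb E\|S\|.$$

*Proof.* Let $Z'$ be a conditionally independent copy of $Z$ given $(\tau,Y)$. With $g$ independent of everything else, put
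$$\bar Z=\frac{Z+Z'}2,\qquad X=\frac{\bar Z+Y}2+\frac g{\sqrt8}.$$
Condition on $\tau$. Let $q$ be the law of $Z$ and let $\gamma_s$ be the density of $\mathcal N(0,sI)$. Completing squares twice shows that $(Z,Z',X,Y)$ has law
$$q(dz)\,q(dz')\,\gamma_2(z-z')\,\gamma_{1/4}\Big(x-\frac{z+z'}2\Big)\frac{\gamma_{1/4}(y-x)}{p_\tau(y)}\,dx\,dy.$$
Given $X=x$, the density of $Y$ is therefore proportional to $e^{-V_x(y)}$, where $V_x(y)=2|y-x|^2+\log p_\tau(y)$. By (3), $\nabla^2V_x=3I+\Sigma$.

Let $\mu(x)$ and $\Theta(x)$ be the mean and covariance of this density. Then $\nabla\mu=4\Theta$. Since $\nabla V_x$ has mean zero, $\mathbb E[S\mid\tau,X=x]=4(\mu(x)-x)$. Define
$$u_\tau(x)=\mathbb E[Y-S\mid\tau,X=x]=4x-3\mu(x).$$
It satisfies
$$x-u_\tau(x)=\tfrac34\mathbb E[S\mid\tau,X=x],\qquad\nabla u_\tau=4I-12\Theta\preceq4I.\tag{4}$$
For $s\ge0$ we have $\frac s{1+s}\le4-\frac{12}{3+s}\le\frac43s$. Thus (F6) gives
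$$0\preceq\mathbb E[\Sigma(I+\Sigma)^{-1}\mid\tau,X]\preceq\nabla u_\tau(X)\preceq\tfrac43\mathbb E[\Sigma\mid\tau,X],\tag{5}$$
where $\Sigma=\Sigma(Y)$.

Now $\mathbb E\Sigma=m(I)$. Two independent observations of $Z$ with noise covariance $I$ have their average as a sufficient statistic, and the average has noise covariance $I/2$. Given $\tau$ and the first observation, the best affine estimator based on the second has error covariance $\Sigma(I+\Sigma)^{-1}$. Hence $m(I/2)\preceq\mathbb E[\Sigma(I+\Sigma)^{-1}]$.

Finally, average over $\tau$ as well and set
$$\Psi(x)=\sqrt8\Big(\mathbb E\,u_\tau\Big(\frac{\bar Z+Y}2+\frac x{\sqrt8}\Big)-\mathbb EZ\Big).$$
The Jacobian bounds follow from (4) and (5). Since $g$ is independent of $(\tau,\bar Z,Y)$,
$$\Psi(g)=\sqrt8\,\mathbb E\big[u_\tau(X)-\mathbb E[Z\mid\tau]\,\big|\,g\big],\qquad g-\Psi(g)=\sqrt8\,\mathbb E[X-u_\tau(X)\mid g].$$
These are iterated conditional expectations of $\sqrt8(Z-\mathbb E[Z\mid\tau])$ and $\frac34\sqrt8\,S$, respectively. Jensen's inequality completes the proof. ∎

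**Lemma 6.** Let $V:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $\mathbb EV(g)=0$. Suppose its Jacobian is symmetric, $\|\nabla V\|_{\rm op}\le5$, and $A=\mathbb E\nabla V(g)\succeq\alpha I$ with $0<\alpha\le1$. Then $\mathbb E\|g\|\le C\alpha^{-2}\Lambda\,\mathbb E\|V(g)\|$ for every seminorm.

*Proof.* For $0<\rho\le1/2$, let
$$V_\rho(x)=\mathbb EV(\rho x+\sqrt{1-\rho^2}\,g'),\qquad D(x)=\mathbb E\nabla V(\rho x+\sqrt{1-\rho^2}\,g').$$
Then $\nabla V_\rho=\rho D$ and $\mathbb ED(g)=A$. By Jensen's inequality, $\mathbb E\|V_\rho(g)\|\le\mathbb E\|V(g)\|$. Gaussian integration by parts gives
$$\partial_iD(x)=\frac\rho{\sqrt{1-\rho^2}}\,\mathbb E\big[g_i'\,\nabla V(\rho x+\sqrt{1-\rho^2}\,g')\big].$$
By Bessel's inequality, $\sum_i|\partial_iD(x)\theta|^2\le C\rho^2$ for every unit vector $\theta$. Hence (F4) and (F5) yield $\mathbb E\|D(g)-A\|_{\rm op}\le C\rho\Lambda$.

Apply (F4) to $V_\rho(x)-\rho Ax$ and use (F1):
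$$\begin{aligned}\rho\alpha\,\mathbb E\|g\|\le\rho\,\mathbb E\|Ag\|&\le\mathbb E\|V(g)\|+\tfrac\pi2\rho\,\mathbb E\|(D(g)-A)g'\|\\&\le\mathbb E\|V(g)\|+C\rho^2\Lambda\,\mathbb E\|g\|.\end{aligned}$$
Take $\rho=c\alpha/\Lambda$ with $c$ small, and move the last term to the left. ∎

### B. Proof of Theorem 3

For a group $H$, let $Z_H=\sum_{j\in H}W_jx_j$. Let $\tau_H$ be the view of the $t$ parties outside $H$, together with their unprojected inputs. Write $m_H$ for the function $m$ of the pair $(\tau_H,Z_H)$, and $m_F$ for that of the pair $(y_r,F(\boldsymbol x))$.

*1) Privacy of the posterior.* Let $j\in H$ and $v\in K_j$, and write $\epsilon_jv=W_ju$ with $\|u\|_j\le1/2$. Radial projection is 2-Lipschitz in every norm, so the projections of $x_j$ and $x_j+u$ are neighbors. Their prior densities differ by a factor of at most $e^{\epsilon_j/4}$. Apply Definition 1 for each fixed input, integrate, and change variables from $x_j$ to $x_j+u$. This gives, for every event $\Omega$,
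$$\Pr[(\tau_H,Z_H+\epsilon_jv)\in\Omega]\le e^{5\epsilon_j/4}\Pr[(\tau_H,Z_H)\in\Omega]+\delta_j.\tag{6}$$

*2) Superadditivity.* For disjoint groups $H_1,\dots,H_s$ and any matrices $Q^1,\dots,Q^s\succ0$, we claim that
$$\sum_im_{H_i}(Q^i)\preceq m_F\Big(\sum_iQ^i\Big).\tag{7}$$
Let $\tau$ consist of all messages that are not internal to one of these groups, together with the inputs and coins of the parties outside all of them.

The groups' private states, meaning their inputs and coins, are independent given $\tau$. Indeed, they are initially independent. Each successive message of $\tau$ is a function of the earlier part of $\tau$ and at most one group's state, and conditioning on such a message preserves independence.

Moreover, $\tau$ is a function of each $\tau_{H_i}$. With $Y_i=Z_{H_i}+G_{Q^i}$, it follows that
$$\sum_im_{H_i}(Q^i)\preceq\sum_i\mathbb E\operatorname{Cov}(Z_{H_i}\mid\tau,Y_i)=\mathbb E\operatorname{Cov}(F\mid\tau,Y_1,\dots,Y_s).$$
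Since $r$ belongs to no group, the last conditioning determines $y_r$. It also determines $F+\sum_iG_{Q^i}$. This proves (7).

*3) Choice of the matrices.* Let $\eta=10^{-4}$, and consider the increasing maps
$$\Phi_H(Q)=\eta^{-1}m_H(Q)+\zeta I,\qquad\Phi(Q)=2\eta^{-1}m_F(Q)+2n\zeta I.$$
Iterate each map, starting from a matrix that dominates its whole range. The iterates decrease to a positive definite limit. Sufficiently late iterates $Q_H$ and $B$ therefore satisfy
$$\Phi_H(Q_H)\preceq Q_H\preceq2\Phi_H(Q_H),\qquad2n\zeta I\preceq B\preceq2\Phi(B).\tag{8}$$
By induction, any matrix $P\succ0$ with $P\preceq\Phi(P)$ lies below every iterate of $\Phi$, and hence below $B$. For disjoint groups, (7) and (8) show that $P=\sum_iQ_{H_i}$ is such a matrix. Averaging over $\lfloor k\rfloor\ge k/2$ uniformly random disjoint groups gives (S1).

*4) Radius and width.* Fix $H$ and choose coordinates in which $Q_H=I$. By (8), $m_H(I)\preceq\eta I$. Let $Y=Z_H+G_I$ have score $S$. Inequality (6) also holds with $Y$ in place of $Z_H$.

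Take $j\in H$ and $v\in K_j$ with $|v|\le1$. On the event $\langle S,v\rangle>2$, inequality (3) gives
$$p_{\tau_H}(Y-\epsilon_jv)\ge e^{2\epsilon_j-\epsilon_j^2/2}\,p_{\tau_H}(Y)\ge e^{3\epsilon_j/2}\,p_{\tau_H}(Y).$$
Integrating over this event and using (6), we obtain
$$\Pr[\langle S,v\rangle>2]\le\frac{4\delta_j}{\epsilon_j}\le\min\Big\{0.004,\ \tfrac12\sqrt{\delta_j}\Big\}.\tag{9}$$

Suppose that $|v|=1$. Then $\langle S,v\rangle$ differs from the standard normal variable $\langle G_I,v\rangle$ by a variable with second moment $v^{\mathsf T}m_H(I)v\le\eta$. Chebyshev's inequality gives
$$\Pr[\langle S,v\rangle>2]\ge\Pr[\mathcal N(0,1)>2.1]-0.01>0.007,$$
contradicting (9). Since $K_j$ is convex and contains $0$, this proves (S2).

Consequently, (9) holds for all $v\in K_j$. We have $\mathbb ESS^{\mathsf T}\preceq I$ and $K_j=-K_j$, so Cauchy–Schwarz gives $\mathbb E(|\langle S,v\rangle|-2)_+\le\delta_j^{1/4}$. Every light family $T$ with owners in $H$ therefore satisfies
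$$\mathbb E\max_{v\in T}|\langle S,v\rangle|\le4.$$
Take $\Psi$ from Lemma 5. The map $V(x)=x-\Psi(x)$ has mean Jacobian at least $I/2$. Lemmas 5 and 6, applied to the seminorm $\max_{v\in T}|\langle\cdot,v\rangle|$, give $w_{Q_H}(T)\le C\Lambda$.

*5) Cost.* Return to the original coordinates. By (8),
$$B\preceq4\eta^{-1}m_F(B)+4n\zeta I.\tag{10}$$
The trace bound follows because $\operatorname{tr}m_F(B)\le\mathbb E|e|^2$.

For the norm bound, apply Lemma 5 to $Z=(2B)^{-1/2}F$ with side information $y_r$. For this pair, $m(I/2)=(2B)^{-1/2}m_F(B)(2B)^{-1/2}$. Put $M=2n\zeta B^{-1}\preceq I$. By (10), the map $V(x)=\Psi(x)+Mx$ has mean Jacobian at least $\eta I/8$. Lemma 6, applied to the norm $\|(2B)^{1/2}\cdot\|$, yields
$$\mathbb E\|G_{2B}\|\le C\Lambda\big(\mathbb E\|F-\mathbb E[F\mid y_r]\|+\mathbb E\|(2B)^{1/2}Mg\|\big).$$
The first expectation on the right is at most $2\mathbb E\|e\|$. The Gaussian vector in the second has covariance at most $4n\zeta I$.

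Finally, multiply $B$ and all $Q_H$ by one large absolute constant. This gives (S3) and preserves the other conclusions. ∎

## Appendix C: Proofs in Section IV-D

### A. Proof of Lemma 2

The parallel sum $P:Q=(P^{-1}+Q^{-1})^{-1}$ satisfies [14]
$$x^{\mathsf T}(P:Q)x=\min_{y+z=x}\big(y^{\mathsf T}Py+z^{\mathsf T}Qz\big).\tag{11}$$

*1) The medians.* The map $Q\mapsto2\mathbb E_j[Q:Q_H]$ is continuous, increasing and bounded above by $2\mathbb E_jQ_H$. Choose $a>0$ with all $Q_H\succeq aI$. The map preserves the condition $Q\succeq aI$. Its iterates from $2\mathbb E_jQ_H$ therefore decrease to a positive definite fixed point $Q_j$. Since $P:Q=P-P(P+Q)^{-1}P$,
$$Q_j=2\,\mathbb E_j[Q_j:Q_H],\qquad Q_j^{-1}=2\,\mathbb E_j[(Q_j+Q_H)^{-1}].\tag{12}$$
Thus $Q_j^{-1/2}g=2\,\mathbb E_j[(Q_j+Q_H)^{-1}Q_j^{1/2}g]$. For each $H$, the Gaussian vector in brackets has covariance at most $Q_H^{-1}$. By convexity and (F1), $w_{Q_j}(T)\le2\,\mathbb E_jw_{Q_H}(T)$ for every bounded $T$. Applying this to single points and to light families gives the radius and width bounds.

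*2) Reduction to a trace bound.* Let $\mathcal C$ be the set of matrices $kP_0+\sum_jP_j$ with $P_0,P_j\succeq0$ and $Q_j\preceq P_0+P_j$. This set is closed, convex and upward closed. By (S1), it suffices to show that $32k\,\mathbb EQ_H\in\mathcal C$.

Otherwise, some linear functional is strictly smaller at this matrix than its infimum over $\mathcal C$. The matrix of the functional is positive semidefinite, and a small perturbation makes it positive definite. Identity (12) is invariant under congruence, so we may assume that the functional is the trace. It remains to prove
$$\nu:=\min_{P\in\mathcal C}\operatorname{tr}P\le32k\,\mathbb E\operatorname{tr}Q_H.$$

*3) The trace bound.* The minimization is strictly feasible, so SDP duality gives
$$\nu=\max\Big\{\sum_j\operatorname{tr}(Y_jQ_j):\ 0\preceq Y_j\preceq I,\ \sum_jY_j\preceq kI\Big\}.$$
Take an optimal $(Y_j)$ and put $Y_H=\sum_{j\in H}Y_j$. A party lies in $H$ with probability $1/k$, and two distinct parties do so with some probability $\kappa\le1/k^2$. Hence
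$$\mathbb E_jY_H\preceq2I,\qquad\mathbb EY_H^2=\Big(\frac1k-\kappa\Big)\sum_jY_j^2+\kappa\Big(\sum_jY_j\Big)^2\preceq2I.$$
Let $E_H$ be the spectral projection of $Y_H$ onto eigenvalues greater than $8$, and put $Y_j'=\mathbb E_j[E_HY_jE_H]$. Then
$$Y_j'\preceq\mathbb E_jE_H\preceq\tfrac18\mathbb E_jY_H\preceq\tfrac14I,\qquad\sum_jY_j'=k\,\mathbb E[E_HY_HE_H]\preceq\tfrac k8\mathbb EY_H^2\preceq\tfrac k4I.$$
So $(4Y_j')$ is dual feasible, and $\sum_j\operatorname{tr}(Y_j'Q_j)\le\nu/4$. By (11) and (12),
$$Q_j\preceq2\,\mathbb E_j\big[E_HQ_jE_H+(I-E_H)Q_H(I-E_H)\big].$$
Take the trace against $Y_j$ and sum over $j$:
$$\nu\le\frac\nu2+2k\,\mathbb E\operatorname{tr}\big((I-E_H)Y_H(I-E_H)Q_H\big)\le\frac\nu2+16k\,\mathbb E\operatorname{tr}Q_H.$$
This is the required bound. ∎

### B. Proof of Lemma 3

At levels with $N_\ell^6\ge h$, let $O_\ell$ contain all $n-1=kh$ parties. Only finitely many levels remain, and the rest of the proof concerns them.

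Put $\rho_\ell=C_12^{-\ell/2}$. Since $\log N_\ell=2^\ell\Lambda^2$, fact (F2) lets us choose $C_1$ so that no set of width at most $\Lambda$ contains $N_\ell$ points at pairwise distance greater than $\rho_\ell$.

*1) Greedy lists.* Let $\mathcal Q$ be the set of positive definite matrices with entries in $d^{-1}\mathbb Z$ and trace at most $10d$. Then $|\mathcal Q|\le(21d^2)^{d^2}\le\exp(N_0^3)$.

Sample the members of a group $H$ one at a time without replacement, and call the ordered sample $\omega$. For each $Q\in\mathcal Q$ and each level $\ell$, maintain an initially empty list. An $\ell$-eligible party $j$ is *uncovered* if some point of $K_j$ is at $Q$-distance greater than $\rho_\ell$ from every point of the list. When an uncovered party is sampled, append such points by a fixed rule, until the party is covered or the list has $N_\ell$ points. A list with $N_\ell$ points is full and receives no more.

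Say that $(Q,\ell)$ *fails* if, at the end, the list is not full and more than $kN_\ell^6$ parties are uncovered. As long as these two conditions hold, the next sampled party is uncovered with conditional probability at least $N_\ell^6/h$, and such a party adds a point. The probability of failure is therefore at most
$$\Pr\big[\operatorname{Bin}(h,N_\ell^6/h)<N_\ell\big]\le2^{N_\ell}e^{-N_\ell^6/2}.$$
The sum of these bounds over all $Q$ and $\ell$ is below $1/4$.

Call $\omega$ *good* if no pair fails and $\operatorname{tr}Q_H\le8d$. Since $\mathbb EQ_H\preceq2I$, a sample is good with probability at least $1/2$. Let $\mathbb E'$ denote expectation conditional on a good sample.

*2) A net for each good sample.* Round the entries of $Q_H+I$ to the nearest multiples of $1/d$. This gives $Q_\omega\in\mathcal Q$ with
$$Q_H+\tfrac12I\preceq Q_\omega\preceq Q_H+\tfrac32I,\qquad\mathbb E'Q_\omega\preceq6I.$$
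Let $T_\omega$ be the union of the lists for $Q_\omega$ over all levels. Its owners lie in $H$, and it is light because $\sum_\ell N_\ell N_\ell^{-2}\le1$. By (S2) and (S3), it has $Q_\omega$-radius at most $1$ and $w_{Q_\omega}(T_\omega)\le\Lambda$. By the choice of $C_1$, none of these lists is full. So at most $kN_\ell^6$ parties are uncovered at level $\ell$.

*3) Averaging the nets.* Operator convexity of the inverse gives $A:=\mathbb E'Q_\omega^{-1}\succeq I/6$. Put $D_\omega=A^{-1}Q_\omega^{-1}$. Then
$$\mathbb E'D_\omega=I,\qquad\|D_\omega Q_\omega^{1/2}\|_{\rm op}\le9,\qquad\|D_\omega\|_{\rm op}\le12.$$
Define the finite set
$$T=\big\{\mathbb E'[D_\omega u_\omega]:\ u_\omega\in T_\omega\cup\{0\}\text{ for each good }\omega\big\}.$$
Property 1 follows from (F1) and the triangle inequality.

Let $O_\ell$ consist of two kinds of parties. The first are those uncovered at level $\ell$, for $Q_\omega$, with conditional probability greater than $2^{-\ell/2}$. There are at most $2^{\ell/2}kN_\ell^6$ of them. The second are those with $\operatorname{tr}P_j>64$, where $P_j$ comes from Lemma 2. There are at most $kd$ of them. Hence $|O_\ell|\le kN_\ell^8$.

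Let $j\notin O_\ell$ be $\ell$-eligible and let $v\in K_j$. Lemma 2 gives $Q_j\preceq128I$, so $|v|\le23$. If $j$ is covered for $\omega$, choose $u_\omega\in T_\omega$ within $Q_\omega$-distance $\rho_\ell$ of $v$. Otherwise take $u_\omega=0$. Then
$$\big|v-\mathbb E'[D_\omega u_\omega]\big|\le\mathbb E'|D_\omega(v-u_\omega)|\le9\rho_\ell+12\cdot23\cdot2^{-\ell/2}.$$
This proves property 3. ∎

### C. Proof of Lemma 4

We may assume $Q=I$. Take the sets $T_s$ from (F3), and let $s_0\ge0$ be least with $2^{s_0}\ge\log(1/a)$. The *links* at level $s_0$ are the points of $T_{s_0}$. The links at a level $s>s_0$ are the points of $T_s-T_{s-1}$. Level $s$ has at most $4^{2^s}$ links.

Put $b_s=e^{-4\cdot2^s}$ and $\lambda_s=\sqrt{2\log(1/b_s)}=\sqrt{8\cdot2^s}$. For each nonzero link at level $s$, with unit direction $\theta$, include in $J$ an independent term $\lambda_s\xi\theta$, where $\xi$ is discrete Laplace with parameter $b_s$. Since $\operatorname{Var}\xi\le3b_s$,
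$$\mathbb E|J|^2\le\sum_{s\ge s_0}4^{2^s}\cdot24\cdot2^se^{-4\cdot2^s}\le Ce^{-2^{s_0}}\le Ca.$$

Consecutive probabilities of $\xi$ differ by a factor of at most $1/b_s$. Hence $p(x\pm\lambda_s\theta)\le p(x)/b_s$. On the other hand, (3) gives
$$\log p(x\pm\lambda_s\theta)\ge\log p(x)\pm\lambda_s\langle\nabla\log p(x),\theta\rangle-\lambda_s^2/2.$$
Together these imply $|\langle\nabla\log p(x),\theta\rangle|\le\lambda_s$ for every $x$.

For $v\in T$, let $v_s$ be a nearest point of $T_s$. Then $v=v_{s_0}+\sum_{s>s_0}(v_s-v_{s-1})$, so
$$|\langle\nabla\log p(x),v\rangle|\le\lambda_{s_0}\rho+\sum_{s>s_0}\lambda_s|v_s-v_{s-1}|\le C\big(\rho\sqrt{\log(1/a)}+w_I(T)\big).\qquad∎$$

### D. Proof of Theorem 4

Choose coordinates in which $B=kI$, and take the objects from Lemmas 2 and 3. Put $\hat Q_j=64I+P_j$, which dominates both $Q_j$ and $I$.

*1) Personal nets.* For each $j\ne r$ we choose $T_j\subset K_j$ with $w_{Q_j}(T_j)\le2\Lambda$. If $\delta_j=0$, every finite subset of $K_j$ is light, so we take $T_j=K_j$.

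If $\delta_j>0$, every subset with at most $\lceil\delta_j^{-1/4}\rceil$ points is light. By (F2), for a large enough $C$, the body $K_j$ cannot contain that many points at pairwise $Q_j$-distance greater than $C\Lambda/\sqrt{\log(1/\delta_j)}$. Let $T_j$ be a maximal set with this separation. It is light, and it covers $K_j$ at that distance.

*2) Levels.* Let $\ell(j)$ be the least $\ell$ for which $j\in O_\ell$ or $j$ is not $\ell$-eligible. Every point of $K_j$ is within $\hat Q_j$-distance $C_22^{-\ell(j)/2}$ of $T$, for an absolute constant $C_2$. For $\ell(j)=0$ this follows from Lemma 2 and $0\in T$. Otherwise it follows from Lemma 3 at level $\ell(j)-1$.

*3) The noise.* Let $J_0$ be given by Lemma 4 for the matrix $I$, the set $T$ and $a=1/(2d)$. If $j\in O_{\ell(j)}$, let $J_j$ be given by Lemma 4 for the matrix $\hat Q_j$, the parameter $a=N_{\ell(j)}^{-10}$ and the set
$$T_j'=\big\{v-u:\ v\in T_j,\ u\in T,\ |v-u|_{\hat Q_j}\le C_22^{-\ell(j)/2}\big\}.$$
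This set has $\hat Q_j$-width at most $11\Lambda$. Since $\log N_\ell=2^\ell\Lambda^2$, the gradient bound in every one of these applications is at most $C\Lambda$.

For the other parties put $J_j=0$, and put $P_r=0$. With a large absolute constant $C_3$, define
$$X_i=C_3\Lambda\big(G_{64I/h+P_i}+J_0^{(i)}+J_i\big).$$

*4) Validity.* Let $j\ne r$ and $v\in K_j$. We write $v=u+u'+u''$ with $u\in T$ and
$$|u''|_{\hat Q_j}\sqrt{\log(1/\delta_j)}\le C\Lambda,$$
where $u''=0$ if $\delta_j=0$. If $j\in O_{\ell(j)}$, approximate $v$ by a point of $T_j$ and that point by $u\in T$. This gives $u'\in T_j'$. Otherwise $j$ is not $\ell(j)$-eligible, so $\log(1/\delta_j)<8\cdot2^{\ell(j)}\Lambda^2$. Step 2 then gives the decomposition with $u'=0$.

Let $H\subset[n]$ be any $h$-set containing $j$. Put $X=\sum_{i\in H}X_i/(C_3\Lambda)$ and $\beta=2\epsilon_j/(C_3\Lambda)$. For large $C_3$:

- $X$ has $G_I+J_0$ as an independent summand, so it hides $\beta u$ with parameters $(\epsilon_j/3,0)$.
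- $X$ has $G_{\hat Q_j}+J_j$ as an independent summand, so it hides $\beta u'$ with parameters $(\epsilon_j/3,0)$.
- $X$ has $G_{\hat Q_j}$ as an independent summand, so it hides $\beta u''$ with parameters $(\epsilon_j/3,\delta_j)$.

Thus $\sum_{i\in H}X_i$ hides $2\epsilon_jv$ with parameters $(\epsilon_j,\delta_j)$.

*5) Cost.* We have $n/h\le2k$. The Gaussian part of $\sum_iX_i/(C_3\Lambda)$ therefore has covariance at most $192B$. The remaining part $J_{\rm tot}$ satisfies
$$\operatorname{Cov}J_{\rm tot}\preceq\frac{Ck}dI+C\sum_\ell N_\ell^{-10}\Big(64|O_\ell|I+\sum_jP_j\Big)\preceq\frac CdB.$$
Hence $\mathbb E|J_{\rm tot}|_B^2\le C$. These statements do not depend on the choice of coordinates. Taking traces gives the bound on squared error, and (F1) gives the bound for every norm. ∎

## Appendix D: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The first inequality is Lemma 1.

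For the second, note that the error caused by projecting the random inputs tends to zero in mean square as $R\to\infty$, independently of the protocol. Choose a large $R$ and then a nearly optimal protocol for that radius. This gives $\mathbb EL(e)\le\mathrm{OPT}_L+o(1)$ for each receiver $r$.

Apply Theorem 3 with $\zeta$ small, and then Theorem 4. We obtain a two-level noise that is valid for all $j\ne r$ and has loss at most $C\Lambda^2\,\mathrm{OPT}_L+o(1)$. If $r$ is the only receiver, this noise is valid. Otherwise, repeat the construction for a second receiver and add the two independent noises. The sum is a valid two-level noise, and the bound on its loss at most doubles. ∎

*Proof of Theorem 2.* Take a feasible solution of (2), a protected party $j$ and $v\in2\epsilon_jK_j$. The noise of any $h$-set containing $j$ has $\mathcal N(0,\sigma_j^2vv^{\mathsf T})$ as an independent summand, so it hides $v$. The noise is therefore valid, and the objective of (2) is its mean squared error.

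Choose a protocol as in the preceding proof, and apply Theorem 3 and Lemma 2. For $j\ne r$ and $v\in2\epsilon_jK_j$, we obtain $vv^{\mathsf T}\preceq16\epsilon_j^2(P_0+P_j)$. Also,
$$\frac nh\operatorname{tr}P_0+\sum_j\operatorname{tr}P_j\le128\operatorname{tr}B\le C\,\mathrm{OPT}_{|\cdot|^2}+o(1).$$
Since $\sigma_j^2\le C\log(1/\delta_j)/\epsilon_j^2$, multiplying all these matrices by $C\log(1/\min_j\delta_j)$ satisfies the constraints for $j\ne r$. If there is a second receiver, add the matrices obtained for it. The result is feasible for (2) and has the claimed cost. ∎
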